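\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\mathbf t}
\newcommand{\pb}{\mathbf p}
\newcommand{\xb}{\mathbf x}
\newcommand{\hb}{\mathbf h}
\newcommand{\ab}{\mathbf a}
\newcommand{\lb}{\boldsymbol\ell}
\newcommand{\etab}{\boldsymbol\eta}
\newcommand{\Zo}{\mathring{\mathbb Z}}

\begin{document}
\title{Adaptive exact recovery of product interactions\\ in sparse nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is observed in Gaussian white noise of intensity $\eps$. It is a sparse sum of interactions of orders $k=2,\dots,s$, each lying in a Sobolev ball of smoothness $\sigma$. We ask how large the active interactions must be in order to be identified, if each of them is a product of univariate functions. The sharp boundary for their $L_2$-norms is $(K_{k,\sigma}\eps^2/2\pi)^{\sigma/(2\sigma+1)}$, where $K_{k,\sigma}\asymp k$ is the value of an extreme problem. Unlike the known boundary for general interactions, it involves neither $d$ nor the sparsity index, and its exponent does not depend on $k$. It holds for orders growing as a power of $1/\eps$, whereas general interactions cannot be selected beyond logarithmic order. Above the boundary, one selector is exact for all degrees of sparsity and smoothness. Below it, no selector is asymptotically better than the one that selects nothing. For $\sigma=1$ we find the constants and the least favourable spectra explicitly.

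\smallskip\noindent\textit{2020MSC}: Primary: 62G08, Secondary: 62G10, 62G20
\end{abstract}

\section{Introduction}
Functional ANOVA models describe a function of many variables through interactions that involve a few variables each. This removes only part of the curse of dimensionality, since an interaction of order $k$ is still an arbitrary smooth function of $k$ variables. The interactions that one writes down in examples are usually simpler: they are products.

We work in the Gaussian white noise model
\begin{equation}\label{model}
dX_\eps(\tb)=f(\tb)\,d\tb+\eps\,dW(\tb),\qquad \tb\in[0,1]^d,
\end{equation}
where $d=d_\eps\to\infty$ as $\eps\to0$. Stepanova and Turcicova (2024) found the sharp boundary for exact recovery of the nonzero ANOVA components of $f$. They give products of centred univariate functions as an example of such components, and every interaction in their simulation study is of this kind. Their selector and their boundary make no use of this structure. We determine the boundary when the components are known to be products.

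\subsection{Sparsity conditions}
Let $\mathcal U_{k,d}$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and let $2\le s=s_\eps\le d/2$. For a sparsity index $\beta\in(0,1)$, assume that
\begin{equation}\label{sparse}
f(\tb)=\sum_{k=2}^s\sum_{u\in\mathcal U_{k,d}}\eta_uf_u(\tb_u),\qquad \eta_u\in\{0,1\},\qquad
\sum_{u\in\mathcal U_{k,d}}\eta_u=S_k:=\Big\lfloor\binom dk^{1-\beta}\Big\rfloor .
\end{equation}
Main effects are left out. The product assumption says nothing about them, and the data that carry them are independent of the data used below.

\subsection{Regularity conditions}
Each component has the form
\[
f_u(\tb_u)=\prod_{j\in u}g_{u,j}(t_j),\qquad \int_0^1g_{u,j}(t)\,dt=0,
\]
with unknown factors that may change from one $u$ to another. Put $\Zo=\mathbb Z\setminus\{0\}$ and use the basis $\sqrt2\cos(2\pi lt)$, $\sqrt2\sin(2\pi lt)$, indexed by $l>0$ and $-l$ respectively. The Fourier coefficients of $f_u$ then form a tensor
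\[
\theta=(\theta_{\lb})_{\lb\in\Zo^k}=\rho\,y_1\otimes\dots\otimes y_k,
\]
where $\rho=\|f_u\|_2$ and the $y_j$ are unit vectors in $l_2(\Zo)$. We keep the Sobolev constraint of Stepanova and Turcicova (2024), namely $\sum_{\lb}(2\pi|\lb|)^{2\sigma}\theta_{\lb}^2\le1$, where $\sigma>0$ and $|\cdot|$ is the Euclidean norm. If $\lb=(l_1,\dots,l_k)$ is a random vector with independent coordinates and $\Prob(l_j=l)=y_{j,l}^2$, the constraint reads
\begin{equation}\label{sob}
\big(\E|\lb|^{2\sigma}\big)^{1/(2\sigma)}\le N(\rho),\qquad N(\rho):=(2\pi)^{-1}\rho^{-1/\sigma}.
\end{equation}
Let $\Theta_k(r)$ be the set of all such tensors with $\rho\ge r$. We consider only radii for which this set is nonempty, that is, $N(r)\ge\sqrt k$.

\subsection{Problem statement}
The empirical Fourier coefficients in (\ref{model}), divided by $\eps$, give the sequence space model
\[
Y_u=\eps^{-1}\eta_u\theta(u)+Z_u,\qquad u\in\mathcal U_{k,d},\quad 2\le k\le s,
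\]
where $Z_u$ is indexed by $\Zo^k$ and all noise entries are independent standard normal. A selector $\tilde\etab=(\tilde\eta_u)$ is a family of $\{0,1\}$-valued functions of the whole data set. Given radii $r_{\eps,k}$, its maximum Hamming risk is
\[
R_{\eps,s}(\tilde\etab)=\sup_{\etab,\theta}\E_{\theta,\etab}\sum_{k=2}^s\sum_{u\in\mathcal U_{k,d}}|\tilde\eta_u-\eta_u|.
\]
The supremum is over $\etab$ satisfying (\ref{sparse}) and $\theta(u)\in\Theta_k(r_{\eps,k})$, $u\in\mathcal U_{k,d}$. The selector is \emph{exact} if this risk tends to zero. We want to know for which radii an exact selector exists.

\subsection{Summary of the main results}
Put
\[
b_\eps(r)=\frac{r^2}{\eps^2N(r)}=2\pi r^{2+1/\sigma}\eps^{-2}.
\]
Theorems \ref{upper} and \ref{lower} show that the sharp selection boundary is
\begin{equation}\label{boundary}
\min_{2\le k\le s}\frac{b_\eps(r_{\eps,k})}{K_{k,\sigma}}=1,
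\end{equation}
with $K_{k,\sigma}$ defined in (\ref{K}). The order $s$ may be fixed or growing, subject to
\begin{equation}\label{conds}
s=o\big(\eps^{-4/(2\sigma+3)}\big).
\end{equation}
This range cannot be essentially enlarged, because for $k$ beyond a large multiple of $\eps^{-4/(2\sigma+3)}$ the Sobolev ball contains no function with the critical norm. Theorem \ref{explicit} evaluates $K_{k,1}$ for all $k$. In particular,
\[
K_{2,1}=\frac{5\sqrt{10}}6,\qquad K_{3,1}\approx9.99,\qquad K_{4,1}\approx16.5,\qquad K_{k,1}\sim\frac{8\sqrt{2e}}3\,k\quad(k\to\infty).
\]

\subsection{Previous results}
Sharp selection boundaries for additive models are due to Ingster and Stepanova (2014) and Butucea and Stepanova (2017). Stepanova and Turcicova (2025) treated components of a single order, and Stepanova and Turcicova (2024) treated all orders up to $s$ under the condition $\log\binom ds=o(\log\eps^{-1})$. These papers use weighted $\chi^2$ statistics. For fixed $k$, the critical radius depends on $\beta$ and is of order
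\begin{equation}\label{old}
(\eps^4\log d)^{\sigma/(4\sigma+k)}.
\end{equation}
Comminges and Dalalyan (2012) found a logarithmic barrier on the number of relevant variables of a general smooth function.

A product component is a rank-one tensor, so our problem is related to the spiked tensor model of Montanari and Richard (2014). Second moment bounds for detection in that model were given by Montanari et al.\ (2015) and Perry et al.\ (2020). Sharp thresholds for symmetric tensors were found by Chen (2019) and Jagannath et al.\ (2020). For a given prior and a fixed order, the limiting mutual information is known in great generality; see Barbier et al.\ (2017), Chen et al.\ (2022), and Rossetti and Reeves (2025). The functional $\Lambda$ in (\ref{K}) is the critical signal strength that these formulas give for Gaussian factors with prescribed variances. We borrow from Chen et al.\ (2022) the use of auxiliary observations together with convexity. Controlling a likelihood ratio through posterior overlaps is an idea found in El Alaoui et al.\ (2020).

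These results do not give (\ref{boundary}). Here the spectra of the factors are unknown and are coupled by the Sobolev constraint, so the least favourable ones have to be found. The order may grow faster than the number of frequencies per factor. Finally, $d$ may grow arbitrarily slowly, so the lower bound needs a likelihood ratio that is bounded in probability, and the leading term of its logarithm is not enough.

\section{Construction of adaptive selector}
Throughout, $c$ and $C$ are positive constants that may depend on $\sigma$ and on fixed auxiliary parameters such as $\gamma$. They never depend on $k$, $d$ or $\eps$. Sums and products over $j$ run from $1$ to $k$ unless indicated otherwise.

We begin with the extreme problem. For a probability density $p$ on $\mathbb R$, $h\ge0$ and $0\le m<1$, let
\[
G_p(h)=\int\log(1+hp(x))\,dx,\qquad \Psi_p(h)=h-G_p(h),\qquad J_p(m)=\sup_{h\ge0}\{hm-\Psi_p(h)\}.
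\]
The derivative $\Psi_p'(h)=\int hp^2/(1+hp)$ increases continuously from $0$ to $1$. Hence $J_p$ is continuous and increases from $0$ to $\infty$. For densities $\pb=(p_1,\dots,p_k)$, let $V=(V_1,\dots,V_k)$ have independent coordinates $V_j\sim p_j$, and put $M(\pb)=(\E|V|^{2\sigma})^{1/(2\sigma)}$. Define
\begin{equation}\label{K}
\Lambda(\pb)=\inf_{m\in(0,1)^k}\frac{\sum_jJ_{p_j}(m_j)}{\prod_jm_j},\qquad
K_{k,\sigma}=\sup\{\Lambda(\pb):M(\pb)\le1\}.
\end{equation}
One should think of $p_j$ as the spectrum of the $j$th factor; compare (\ref{sob}).

Two observations will be used often. First, dilation by $a$, that is, replacing $p(x)$ by $p(x/a)/a$, multiplies $J_p$ by $a$. Dilating all the $p_j$ multiplies both $\Lambda$ and $M$ by $a$, so $\Lambda\le K_{k,\sigma}M$. Second, by Jensen's inequality, $G_p$ and $J_p$ can only increase if $p$ is convolved with a density or averaged over the cells of a partition. We also recall that $(\E|\cdot|^{2\sigma})^{1/(2\sigma)}$, raised to the power $\min(1,2\sigma)$, satisfies the triangle inequality.

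\begin{lemma}\label{ext}
Let $k\ge2$, $\kappa=\max(2,k/3)$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] If $M(\pb)\le1$, then $\sum_jG_{p_j}(kh)\le Ck(h^{1/3}+h)$ for all $h>0$.
\item[(b)] $ck\le K_{k,\sigma}\le Ck$.
\item[(c)] If $k=2$ and $p_1,p_2$ are bounded, then $\Lambda(\pb)=1/(\|p_1\|_2\|p_2\|_2)$.
\item[(d)] If $M(\pb)\le1$, there is $m\in(0,1)^k$ such that $\prod_jm_j\ge c$ and
$\sum_jJ_{p_j}(m_j)\le(1+\gamma)K_{k,\sigma}\prod_jm_j$.
\item[(e)] There are densities $p_1,\dots,p_k$ supported in $[-C,C]$ such that $M(\pb)\le1$, $\Lambda(\pb)\ge(1-\gamma)K_{k,\sigma}$, and $J_{p_j}(m)\ge cm^\kappa$ for all $j$ and $m$.
\end{itemize}
The constants depend only on $\sigma$ and $\gamma$.
\end{lemma}

\begin{proof}
(a) Let $\nu=\sum_jp_j$ and $g(x)=\min(x^2/T^2,1)$. By Markov's inequality, independence, and the bound $1-e^{-z}\ge\min(z,1)/2$,
\[
e^{-1/T}(1-T^{-\sigma})\le\E e^{-|V|^2/T^2}\le\exp\Big(-\frac12\int g\nu\Big).
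\]
So we can fix $T=T(\sigma)$ such that $\int g\nu\le1/4$. For $\lambda\ge h$ we have, pointwise,
\[
\log(1+h\nu)\le\log\Big(1+\frac{hT^2}{\lambda x^2}\Big)+\lambda g\nu .
\]
For $|x|\le T$ this follows from $1+ab\le(1+a)e^b$, and for $|x|>T$ from $\log(1+h\nu)\le\lambda\nu$. Since $\int\log(1+a^2/x^2)\,dx=2\pi a$, concavity of the logarithm gives
\begin{equation}\label{Gbound}
\sum_jG_{p_j}(kh)\le k\int\log(1+h\nu)\le k\big(2\pi T\sqrt{h/\lambda}+\lambda/4\big).
\end{equation}
Now take $\lambda=h^{1/3}+h$.

(b) With $\lambda=h=8\pi T$, the right side of (\ref{Gbound}) is $kh/2$. Put $m_j=\Psi_{p_j}'(kh)$. Then $J_{p_j}(m_j)\le G_{p_j}(kh)$ and $1-m_j=G'_{p_j}(kh)\le G_{p_j}(kh)/(kh)$. Thus $\prod_jm_j\ge1/2$ and $\Lambda(\pb)\le kh$.

For the lower bound, consider the density
\[
q(x)=\frac{k+1}{2(1+k|x|)^2},\qquad|x|\le1 .
\]
As $\int x^2q\le2/k$, a vector $V$ with coordinates from $q$ has $\E e^{|V|^2}\le(1+4/k)^k\le e^4$. So $M(q,\dots,q)\le C$. We claim that
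\begin{equation}\label{Jq}
J_q(m)\ge cm^\kappa,\qquad0\le m<1.
\end{equation}
For every $p$ we have $\Psi_p(h)\le h^2\|p\|_2^2/2$, and therefore
\begin{equation}\label{Jquad}
J_p(m)\ge m^2/(2\|p\|_2^2).
\end{equation}
Hence $J_q(m)\ge m^2/(k+1)$. This proves (\ref{Jq}) for $m\le7/8$, because $(k+1)(7/8)^{\kappa-2}$ is bounded. For $m>7/8$, let $y=\min\{1,1/(8k(1-m))\}\ge1/k$ and $h=8ky^2$. On $[-y,y]$ we have $hq\ge1$, so
\[
J_q(m)\ge2y\log2-h(1-m)\ge(2\log2-1)y.
\]
On the other hand, $m^\kappa\le e^{-k(1-m)/3}\le24y$. This proves (\ref{Jq}). By the arithmetic--geometric mean inequality,
\begin{equation}\label{amgm}
\sum_jm_j^\kappa\ge k\Big(\prod_jm_j\Big)^{\kappa/k}.
\end{equation}
Since $\kappa\le k$, we get $\Lambda(q,\dots,q)\ge ck$, and (b) follows.

(c) Suppose $p\le U$ and put $v=\|p\|_2^2$. Then $\Psi_p'(h)\ge hv/(1+hU)$, so for $m<v/U$
\[
J_p(m)=\int_0^m(\Psi_p')^{-1}(z)\,dz\le\frac{m^2}{2(v-Um)}.
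\]
Thus, for $m_j=\zeta\|p_j\|_2$ and small $\zeta>0$,
\begin{equation}\label{k2}
\frac{J_{p_1}(m_1)+J_{p_2}(m_2)}{m_1m_2}\le\frac1{\|p_1\|_2\|p_2\|_2}\Big(1-\frac{\zeta U}{\min_j\|p_j\|_2}\Big)^{-1}.
\end{equation}
Let $\zeta\to0$. The reverse inequality follows from (\ref{Jquad}).

(d) Let $p_j'$ be the convolution of $p_j$ with the dilation of $q$ by $\delta$. Choose $\delta=\delta(\sigma,\gamma)$ so small that $M(\pb')\le1+\gamma/2$. Then $\Lambda(\pb')\le(1+\gamma/2)K_{k,\sigma}$, and
\begin{equation}\label{conv}
J_{p_j'}\ge\max(J_{p_j},\delta J_q).
\end{equation}
It is therefore enough to find $m$ for $\pb'$. If $k\ge3$, take any $m$ with $\sum_jJ_{p_j'}(m_j)\le(1+\gamma)K_{k,\sigma}\prod_jm_j$. Since $\kappa/k\le2/3$, relations (\ref{Jq}), (\ref{amgm}), (\ref{conv}) and part (b) give $c(\prod_jm_j)^{2/3}\le\prod_jm_j$, as required. If $k=2$, then $p_j'\le3/(2\delta)$, and $\|p_j'\|_2\ge c$ by the Markov and Cauchy--Schwarz inequalities. So (\ref{k2}) applies with a small $\zeta$ depending only on $\sigma$ and $\gamma$.

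(e) Start from $\pb$ with $M(\pb)\le1$ and $\Lambda(\pb)\ge(1-\gamma/4)K_{k,\sigma}$. Let $\tilde p_j$ be the density of $V_j$ conditioned on $|V_j|\le T$, and let $\tau_j=\Prob(|V_j|>T)$. The conditioning makes each $|V_j|$ stochastically smaller, so $M(\tilde\pb)\le1$. Also $\Psi_{p_j}(h)\ge\Psi_{\tilde p_j}((1-\tau_j)h)$, whence $J_{\tilde p_j}(m)\ge J_{p_j}((1-\tau_j)m)$. Consequently
\[
\Lambda(\tilde\pb)\ge\Lambda(\pb)\prod_j(1-\tau_j)\ge(1-T^{-2\sigma})\Lambda(\pb).
\]
Take $T^{-2\sigma}=\gamma/4$, convolve $\tilde\pb$ as in (d), and dilate by $(1+\gamma/2)^{-1}$. By (\ref{Jq}) and (\ref{conv}), the result has the stated properties.
\end{proof}

We next relate $\Lambda$ to likelihood ratios. Let $\xb=(x_1,\dots,x_k)$ consist of independent, centred, finite-dimensional random unit vectors with joint law $\pi$, and let $x_0=x_1\otimes\dots\otimes x_k$. The likelihood ratio of $\sqrt t\,x_0+Z$ with respect to standard normal noise $Z$ is
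\[
L_{t,\pi}(Y)=\int\exp\big(\sqrt t\,\langle Y,x_0\rangle-t/2\big)\,d\pi(\xb).
\]
Consider the enlarged experiment
\begin{equation}\label{enlarged}
Y_j=\sqrt{h_j}\,x_j+Z_j,\qquad j=0,1,\dots,k,
\end{equation}
with independent standard normal $Z_j$. Write $\hb=(h_1,\dots,h_k)$, and let $I(h_0,\hb)$ be \emph{twice} the mutual information between $\xb$ and these data. Then
\begin{equation}\label{KL}
I(0,\hb)=\sum_jI_j(h_j),\qquad I(t,\mathbf0)=t-2\E\log L_{t,\pi}(\sqrt t\,x_0+Z),
\end{equation}
where $I_j$ refers to the pair $(x_j,Y_j)$ alone. Let $\xb'$ be drawn from the posterior distribution, independently of $\xb$ given the data. Put $R_j=\langle x_j,x_j'\rangle$ and $m_j=\E R_j\in[0,1)$ for $0\le j\le k$. Note that $R_0=R_1\cdots R_k$.

We use two known facts, valid for any bounded input. The function $I$ is continuously differentiable on $[0,\infty)^{k+1}$ with $\partial I/\partial h_j=1-m_j$ (Guo et al.\ (2005)). It is also concave (Payar\'o and Palomar (2009); see also Lemma 2.3 of Chen et al.\ (2022)). Indeed, its second derivative in the direction $(a_0,\dots,a_k)$ is $-\E\operatorname{tr}(A\Sigma A\Sigma)\le0$, where $\Sigma$ is the posterior covariance of $(x_0,\dots,x_k)$ and $A$ multiplies the $j$th block by $a_j$. Therefore, with $m_j$ evaluated at $(h_0,\hb)$,
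\begin{equation}\label{tangent}
I(h_0',\hb')\le I(h_0,\hb)+\sum_{j=0}^k(h_j'-h_j)(1-m_j).
\end{equation}

\begin{lemma}\label{KLlow}
If $I_j\le G_{p_j}$ for $1\le j\le k$, then for every $m\in(0,1)^k$
\[
2\E\log L_{t,\pi}(\sqrt t\,x_0+Z)\ge t\prod_jm_j-\sum_jJ_{p_j}(m_j).
\]
\end{lemma}

\begin{proof}
When $h_0=0$, the overlaps $R_1,\dots,R_k$ are independent, so $m_0=\prod_jm_j$. Each $m_j$ moves continuously from $0$ to $1$ as $h_j$ runs through $[0,\infty)$. Choose $\hb$ to produce the given values. Then (\ref{tangent}) yields
\[
I(t,\mathbf0)\le t\Big(1-\prod_jm_j\Big)+\sum_j\{I_j(h_j)-h_j(1-m_j)\}.
\]
The $j$th term of the last sum is at most $J_{p_j}(m_j)$. It remains to use (\ref{KL}).
\end{proof}

We can now define the selector. Let $\delta=1/\log\eps^{-1}$ and $Q=\lceil\eps^{-2}\rceil$. Split $\{l\in\Zo:|l|\le Q\}$ into the nonempty sets of the form $\{(1+\delta)^{i-1}\le|l|<(1+\delta)^i\}$. Such weakly geometric blocks are used for adaptation by Cavalier and Tsybakov (2001). Call them $\mathcal B_1=\{\pm1\},\mathcal B_2,\dots,\mathcal B_B$. Then $B=O(\log^2\eps^{-1})$.

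Let $\mathcal W_k$ be the set of $k\times B$ matrices $w$ whose rows are probability vectors with entries in $Q^{-1}\mathbb Z$. For $w\in\mathcal W_k$, let $\pi_w$ be the law of
\begin{equation}\label{prior}
x_j=\sum_i\sqrt{w_{ji}}\,\xi_{ji},\qquad1\le j\le k,
\end{equation}
where the $\xi_{ji}$ are independent and $\xi_{ji}$ is uniform on the unit sphere of $\mathbb R^{\mathcal B_i}$. For $u\in\mathcal U_{k,d}$, put
\begin{equation}\label{selector}
\hat\eta_u=\mathbf 1\big(\bar L_u>d^{2k}\big),\qquad
\bar L_u=\frac1{Q\,\#\mathcal W_k}\sum_{t=1}^Q\sum_{w\in\mathcal W_k}L_{t,\pi_w}(Y_u).
\end{equation}
This selector does not depend on $\beta$, on $\sigma$, or on the radii.

\section{Main results}
We first record the scales involved. If $b_\eps(r)\asymp K_{k,\sigma}$ and $N=N(r)$, then Lemma \ref{ext}(b) and (\ref{conds}) give, uniformly in $2\le k\le s$,
\begin{equation}\label{scales}
\frac{r^2}{\eps^2}\asymp kN,\qquad N\asymp(k\eps^2)^{-1/(2\sigma+1)},\qquad k=o(N^2),\qquad \eps^{-2/(2\sigma+3)}\ll N\ll\eps^{-2}.
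\end{equation}

\subsection{Upper bound on the maximum risk of $\hat\etab$}

\begin{theorem}\label{upper}
Let $\sigma>0$ and $\beta\in(0,1)$ be fixed. Suppose that $d\to\infty$, that {\rm(\ref{conds})} holds, and that $\log d=o\big((s\eps^2)^{-1/(2\sigma+1)}\big)$. If
\[
\liminf_{\eps\to0}\min_{2\le k\le s}\frac{b_\eps(r_{\eps,k})}{K_{k,\sigma}}>1,
\]
then the selector {\rm(\ref{selector})} satisfies $R_{\eps,s}(\hat\etab)\to0$.
\end{theorem}

\begin{proof}
Decreasing the radii enlarges the parameter set. So we may assume that $b_\eps(r_{\eps,k})=(1+\gamma)^2K_{k,\sigma}$ for all $k$ and some $\gamma\in(0,1)$. If $\eta_u=0$, then $\E\bar L_u=1$ and hence $\Prob(\hat\eta_u=1)\le d^{-2k}$.

Let $\eta_u=1$ and $N=N(r_{\eps,k})$. Write $\theta(u)/\eps=\sqrt n\,y_0$ with $y_0=y_1\otimes\dots\otimes y_k$. Then $(1+\gamma)^2K_{k,\sigma}N\le n\le Q$. All estimates below are uniform in $k$ and $\theta(u)$.

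Let $\lb$ be as in (\ref{sob}), and put $w_{ji}^0=\Prob(l_j\in\mathcal B_i)$ and $\tau_j=\Prob(|l_j|>Q)$. Since $\prod_j(1-\tau_j)\ge1-(N/Q)^{2\sigma}$, we have $\sum_j\tau_j\to0$. Define $w\in\mathcal W_k$ by rounding $w_{ji}^0$ down for $i\ge2$ and giving all the remaining mass to $\mathcal B_1$. Take $\xi_{ji}$ in (\ref{prior}) to point along the restriction of $y_j$ to $\mathcal B_i$, or arbitrarily if that restriction vanishes. This gives a point $\xb$ in the support of $\pi_w$ with
\[
\langle x_j,y_j\rangle\ge\sum_i\min(w_{ji},w_{ji}^0)\ge1-\tau_j-B/Q .
\]
By (\ref{conds}), $kB/Q\to0$, so $\langle x_0,y_0\rangle\to1$. With $t=\lfloor n\rfloor$, it follows that
\begin{equation}\label{close}
|\sqrt n\,y_0-\sqrt t\,x_0|=o(\sqrt n).
\end{equation}

Attach to the frequencies $l>0$ and $-l$ the intervals $(l-1,l]$ and $[-l,1-l)$. Let $p_j$ equal $w_{ji}/\#\mathcal B_i$ on the intervals attached to $\mathcal B_i$. Under $\pi_w$ the covariance matrix of $x_j$ is diagonal with these entries. A Gaussian input maximizes the mutual information for a given covariance, so $I_j\le G_{p_j}$. Mass was moved only to $\mathcal B_1$, so $V_j\sim p_j$ can be coupled with $l_j$ in such a way that $|V_j|\le(1+\delta)|l_j|$. Thus $M(\pb)\le(1+\delta)N$. Lemma \ref{ext}(d), after a dilation, and Lemma \ref{KLlow} give
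\[
2\E\log L_{t,\pi_w}(\sqrt t\,x_0+Z)\ge c\big\{t-(1+\gamma)(1+\delta)K_{k,\sigma}N\big\}\ge cn .
\]
Here $\xb$ is drawn from $\pi_w$. However, rotations within the blocks of each factor preserve $\pi_w$ and the law of $Z$, and they act transitively on the support of $\pi_w$. So the bound also holds for the fixed $\xb$ constructed above.

The function $\log L_{t,\pi_w}$ is $\sqrt t$-Lipschitz. By (\ref{close}) and Gaussian concentration,
\[
\Prob\big(\log L_{t,\pi_w}(Y_u)\le cn\big)\le e^{-cn}.
\]
By (\ref{scales}) and the condition on $d$,
\[
\log(Q\,\#\mathcal W_k)+2k\log d=O(k\log^3\eps^{-1}+k\log d)=o(n).
\]
Hence $\Prob(\hat\eta_u=0)\le e^{-cn}$ for small $\eps$. Summing over $u$, we obtain
\[
R_{\eps,s}(\hat\etab)\le\sum_{k\ge2}d^{-k}+\sum_{k\ge2}\Big(d\exp\big\{-c(s\eps^2)^{-1/(2\sigma+1)}\big\}\Big)^k\to0.\qedhere
\]
\end{proof}

The proof did not use the sparsity condition, so $\hat\etab$ is exact uniformly over all patterns $\etab$.

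\subsection{Lower bound on the minimax risk}
The selector that selects nothing makes exactly $S_k$ errors at order $k$. Below the boundary, this cannot be improved asymptotically.

\begin{theorem}\label{lower}
Let $\sigma>0$ and $\beta\in(0,1)$ be fixed. Suppose that $d\to\infty$ and that {\rm(\ref{conds})} holds. If $k=k_\eps\in\{2,\dots,s\}$ satisfies $\limsup_{\eps\to0}b_\eps(r_{\eps,k})/K_{k,\sigma}<1$, then
\[
\lim_{\eps\to0}\frac1{S_k}\inf_{\tilde\etab}\sup_{\etab,\theta}\E_{\theta,\etab}\sum_{u\in\mathcal U_{k,d}}|\tilde\eta_u-\eta_u|=1.
\]
In particular, no exact selector exists if $\limsup_{\eps\to0}\min_{2\le k\le s}b_\eps(r_{\eps,k})/K_{k,\sigma}<1$.
\end{theorem}

We need some elementary bounds for the uniform distribution on a sphere.

\begin{lemma}\label{sphere}
Let $\xi$ be uniform on the unit sphere of $\mathbb R^{D+1}$, $D\ge1$, with first coordinate $\xi^{(1)}$. Twice the mutual information between $\xi$ and $\sqrt a\,\xi+Z$ is at least $D\log(1+a/D)$. Moreover, for $\lambda\ge0$,
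\[
\log\E e^{\lambda\xi^{(1)}}\le\min\Big\{\frac{\lambda^2}{2D},\ \lambda-\frac D2\log\Big(1+\frac{2\lambda}D\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\E_y$ refer to the law on the sphere with density proportional to $e^{\langle y,\xi\rangle}$, and let $\Pi$ be the projection onto $\xi^\perp$. Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-D$. Integration by parts therefore gives, for every vector $v$,
\[
D\,\E_y\langle v,\xi\rangle=\E_y\langle\Pi v,y\rangle .
\]
Let $Y=\sqrt a\,\xi+Z$, $v=\E(\xi\mid Y)$ and $m=\E|v|^2=\E\langle v,\xi\rangle$. Apply the identity with $y=\sqrt a\,Y$ and average over $Y$:
\[
Dm=\sqrt a\,\E\langle\Pi v,\Pi Z\rangle\le\sqrt{aD(m-m^2)}.
\]
Hence $1-m\ge D/(D+a)$, and integration in $a$ gives the first claim.

Next take $v=e_1$ and $y=\lambda e_1$. The derivative $\mu$ of $\log\E e^{\lambda\xi^{(1)}}$ satisfies
$D\mu=\lambda\E_y\{1-(\xi^{(1)})^2\}\le\min\{\lambda,2\lambda(1-\mu)\}$.
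Thus $\mu\le\min\{\lambda/D,\,2\lambda/(D+2\lambda)\}$, and we integrate in $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Increasing the radius shrinks the parameter set. So we may assume that $r=r_{\eps,k}$ satisfies $b_\eps(r)=(1-\gamma)^3K_{k,\sigma}$ for some $\gamma\in(0,1)$. Put $n=r^2/\eps^2$ and $N=N(r)$; these satisfy (\ref{scales}). It suffices to prove the claim along a subsequence of any given sequence $\eps\to0$. In particular, we may assume that either $k$ is constant or $k\to\infty$.

\medskip\noindent\emph{Step 1: the prior.}
Since $k=o(N^2)$, there are integers $D\to\infty$ with $D\sqrt k=o(N)$. Dilate the densities of Lemma \ref{ext}(e) by $(1-\gamma)N$, and let $V_j$ have the dilated densities. Partition $\mathbb R$ into the cells $\pm((i-1)D,iD]$, $i\ge1$. To each cell attach the block of $D+1$ frequencies $\pm\{(i-1)(D+1)+1,\dots,i(D+1)\}$ of the same sign. Define $\pi$ by (\ref{prior}) with these blocks, the weights being the probabilities that $V_j$ falls in the corresponding cells. Each $x_j$ lies in a space of dimension at most $CN$.

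For every $\xb$ in the support of $\pi$, the frequency $l_j$ with law $(x_{j,l}^2)_l$ can be coupled with $V_j$ so that $|l_j|\le(1+1/D)|V_j|+D+1$. Hence $(\E|\lb|^{2\sigma})^{1/(2\sigma)}\le(1-\gamma+o(1))N$. By (\ref{sob}), $rx_0\in\Theta_k(r)$ for small $\eps$.

From now on, $p_j$ is the density of $V_j$ averaged over the cells. The same coupling and Lemma \ref{ext}(e) give
\begin{equation}\label{props}
M(\pb)\le N,\qquad\Lambda(\pb)\ge(1-\gamma)^2K_{k,\sigma}N\ge(1+\gamma)n,\qquad J_{p_j}(m)\ge cNm^\kappa.
\end{equation}
We have $G_{p_j}(h)=\sum_iD\log(1+hw_{ji}/D)$, the sum being over all cells. So Lemma \ref{sphere} and the Gaussian upper bound on mutual information yield
\begin{equation}\label{IG}
G_{p_j}\le I_j\le2G_{p_j}.
\end{equation}

Let $L=L_{n,\pi}$, and let $\Prob_1$ and $\Prob_0$ be the laws of $\sqrt n\,x_0+Z$ and $Z$. Steps 2--4 prove that
\begin{equation}\label{tight}
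L\ \text{ is bounded in probability under }\Prob_1 .
\end{equation}

\medskip\noindent\emph{Step 2: concentration of overlaps.}
Consider (\ref{enlarged}) with $h_j=na_j$, $0\le a_j\le2$. Let $\mathcal A$ be either $\{0\}$ or a subset of $\{1,\dots,k\}$, and suppose that $a_j=a$ on $\mathcal A$ for a fixed $a>0$. Let $\psi_\eps(a')$ be the value of $I/n$ when $a$ is replaced by $a'$ on $\mathcal A$. Suppose that $\psi_\eps\to\psi$ pointwise near $a$ and that $\psi$ is differentiable at $a$. We claim that
\begin{equation}\label{conc}
\Delta:=\sum_{j\in\mathcal A}(1-R_j)\to\psi'(a)\quad\text{in probability}.
\end{equation}

For a small fixed $\tau$ of either sign, put $a'=(a+\tau)^2/a$. Let $\tilde Y_j=\sqrt{na'}\,x_j+Z_j$ for $j\in\mathcal A$, and $\tilde Y_j=Y_j$ otherwise. Define
\[
\Phi_\tau=-\log\int\exp\Big(\sum_{j=0}^k\sqrt{na_j}\,\langle\tilde Y_j,x_j'-x_j\rangle\Big)\,d\pi(\xb').
\]
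Since $\tilde Y_j-Y_j=\tau\sqrt{n/a}\,x_j$ on $\mathcal A$, we have
\[
\E\big(e^{-\tau n\Delta}\mid\xb,Y\big)=e^{\Phi_0-\Phi_\tau},\qquad \E\Phi_0=n\psi_\eps(a)/2.
\]

To bound $\E\Phi_\tau$, let $\mathsf p(\cdot\mid\xb)$ be the conditional density of $\tilde Y$. Define a second density $\mathsf q(\cdot\mid\xb)$ by changing only the laws of the blocks $j\in\mathcal A$:
\begin{itemize}
\item if $\mathcal A=\{0\}$, use the normal law with mean $\sqrt{na}\,x_0$ and identity covariance;
\item otherwise, use the normal laws with means $\sqrt{na'}\,x_j$ and covariance $1+\tau/a$ times the identity.
\end{itemize}
All the $x_j$ are unit vectors, so in both cases $\Phi_\tau=\log\{\mathsf q(\tilde Y\mid\xb)/\mathsf q(\tilde Y)\}$, where $\mathsf q(\cdot)$ denotes the $\pi$-mixture. The Kullback--Leibler divergence $\mathrm{KL}(\mathsf p(\cdot\mid\xb),\mathsf q(\cdot\mid\xb))$ is at most $Cn\tau^2$. In the first case it equals $n\tau^2/(2a)$. In the second case it is $O(\tau^2)$ per coordinate, and there are at most $CkN\le Cn$ coordinates. Therefore
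\[
\E\Phi_\tau=\frac n2\psi_\eps(a')-\E\log\frac{\mathsf p(\tilde Y\mid\xb)}{\mathsf q(\tilde Y\mid\xb)}+\E\log\frac{\mathsf p(\tilde Y)}{\mathsf q(\tilde Y)}\ge\frac n2\psi_\eps(a')-Cn\tau^2 .
\]

By invariance under rotations within blocks, the law of $\Phi_\tau$ given $\xb$ does not depend on $\xb$. Its gradient in $Z_j$ has norm at most $2\sqrt{na_j}$. The Gaussian Poincar\'e inequality gives $\operatorname{var}\Phi_\tau\le8n(k+1)=o(n^2)$. Hence, for each fixed $\tau$,
\[
\frac1n\log\E\big(e^{-\tau n\Delta}\mid\xb,Y\big)\le\frac{\psi(a)-\psi(a')}2+C\tau^2+o_P(1).
\]
The nonrandom part of the right side is $-\tau\psi'(a)+o(\tau)$ as $\tau\to0$. The conditional Chernoff bound, applied with a small positive and a small negative $\tau$, proves (\ref{conc}).

\medskip\noindent\emph{Step 3: the posterior is asymptotically orthogonal to the signal.}
Let $F_\eps(t,\ab)=I(nt,n\ab)/n$ for $0<t<1+\gamma$. If $k$ is constant, let $\ab$ range over $(0,1)^k$. If $k\to\infty$, let $\ab=(a,\dots,a)$ with $a\in(0,1)$. In both cases $F_\eps$ is a concave function of a fixed number of variables. Mutual information is subadditive over conditionally independent observations. So (\ref{IG}), (\ref{props}) and Lemma \ref{ext}(a) give
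\begin{equation}\label{side}
0\le F_\eps(t,\ab)-F_\eps(t,\mathbf0)\le\frac2n\sum_jG_{p_j}(na_j)\le C\max_ja_j^{1/3}.
\end{equation}
Also $0\le F_\eps(t,\mathbf0)\le t$. Along a subsequence, therefore, $F_\eps$ converges pointwise to a concave function $F$.

Fix a point $(t,\ab)$ at which $F$ is differentiable. We show that at this point
\begin{equation}\label{factor}
m_0=\prod_jm_j+o(1).
\end{equation}
If $k$ is constant, this follows from (\ref{conc}) with $\mathcal A=\{j\}$, $1\le j\le k$.

Suppose that $k\to\infty$. The vector $Z_j'=Y_j-\sqrt{na}\,x_j'$ has the same law as $Z_j$, and
\[
1-R_j=\frac{|x_j-x_j'|^2}2=\frac{|Z_j-Z_j'|^2}{2na}.
\]
These vectors have dimension at most $CN$, so $\E(1-R_j)^2\le C(N/n)^2\le C/k^2$. Take $\mathcal A=\{1,\dots,k\}$. Then $\Delta$ is bounded in $L_2$, and
\[
\E|R_0-e^{-\Delta}|\le\sum_j\E|R_j-e^{R_j-1}|\le\frac12\sum_j\E(1-R_j)^2\to0.
\]
In the same way, $\prod_jm_j-e^{-\E\Delta}\to0$. By (\ref{conc}), $\Delta$ tends to a constant in probability, and $\E\Delta$ tends to the same constant. This proves (\ref{factor}).

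Now apply (\ref{tangent}) with $(h_0,\hb)=(nt,n\ab)$ and $h_0'=0$, and optimize over $\hb'$. By (\ref{IG}), (\ref{props}) and (\ref{factor}),
\[
F_\eps(t,\ab)\ge t(1-m_0)+\frac1n\sum_jJ_{p_j}(m_j)\ge t(1-m_0)+(1+\gamma)\prod_jm_j\ge t-o(1).
\]
So $F(t,\ab)\ge t$ almost everywhere, and by continuity everywhere. Letting $\ab\to\mathbf0$ in (\ref{side}), we find that $F_\eps(t,\mathbf0)\to t$ for all $t\in(0,1+\gamma)$. Finally, apply (\ref{conc}) with $\mathcal A=\{0\}$, $a_0=1$ and $a_1=\dots=a_k=0$. It shows that
\begin{equation}\label{zero}
R_0\to0\ \text{ in probability when only }Y=\sqrt n\,x_0+Z\text{ is observed.}
\end{equation}

\medskip\noindent\emph{Step 4: proof of {\rm(\ref{tight})}.}
Let $\bar R_j$, $0\le j\le k$, be the overlaps of two independent draws from $\pi$. Then $\bar R_1,\dots,\bar R_k$ are independent, and $\bar R_j$ is distributed as $\sum_iw_{ji}\xi_{ji}^{(1)}$.

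Let $k=2$ and $v_j=\|p_j\|_2^2=\sum_iw_{ji}^2/D$. By Lemma \ref{sphere}, $\E e^{\lambda\bar R_j}\le e^{\lambda^2v_j/2}$ for all real $\lambda$. By Lemma \ref{ext}(c) and (\ref{props}), $n^2v_1v_2\le(1+\gamma)^{-2}$. Hence
\[
\E_1L=\E e^{n\bar R_1\bar R_2}\le\E e^{n^2v_1\bar R_2^2/2}\le(1-n^2v_1v_2)^{-1/2}\le C.
\]

Let $k\ge3$. Lemma \ref{sphere} gives $\log\E e^{h\bar R_j/2}\le\Psi_{p_j}(h)/2$. Thus $\Prob(|\bar R_j|\ge m)\le2e^{-J_{p_j}(m)/2}$, and so $\E\exp\{J_{p_j}(|\bar R_j|)/4\}\le3$. Put $\alpha=\kappa/k\in[1/3,2/3]$. By (\ref{props}) and (\ref{amgm}), there is a constant $c_1\in(0,1)$ such that
\[
\E\exp\big(2c_1n|\bar R_0|^\alpha\big)\le3^k .
\]
Let $\zeta=c_1^3$, and define $z$ by $c_1nz^\alpha=k\log3$. If $z\le|\bar R_0|\le\zeta$, then
\[
n|\bar R_0|\le c_1n|\bar R_0|^\alpha\le2c_1n|\bar R_0|^\alpha-k\log3 .
\]
Moreover, $nz\le CkN^{1-\min(k/2,3)}\to0$ by (\ref{scales}). It follows that
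\begin{equation}\label{local}
\E\big\{e^{n\bar R_0}\mathbf1(|\bar R_0|\le\zeta)\big\}\le e^{nz}+1\le C.
\end{equation}
Now let
\[
L^\zeta=\int\exp\big(\sqrt n\,\langle Y,x_0'\rangle-n/2\big)\,\mathbf1\big(|\langle x_0,x_0'\rangle|\le\zeta\big)\,d\pi(\xb'),\qquad Y=\sqrt n\,x_0+Z.
\]
Its mean is the left side of (\ref{local}). The ratio $L^\zeta/L$ equals $\Prob(|R_0|\le\zeta\mid\xb,Y)$, which tends to $1$ in probability by (\ref{zero}). This proves (\ref{tight}).

\medskip\noindent\emph{Step 5: the Bayes risk.}
Choose $S_k$ disjoint groups in $\mathcal U_{k,d}$, each of size $\lfloor\binom dk/S_k\rfloor$. This size tends to infinity. Independently in each group, activate one uniformly chosen set $u^*$ and give it the signal $rx_0$ with $\xb\sim\pi$. Fix the components of the other orders in any admissible way.

Within a group, the posterior probability that $u$ is active is $\varpi_u=L(Y_u)/\sum_vL(Y_v)$. The Bayes Hamming risk of the group is
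\[
\E\sum_u\min(\varpi_u,1-\varpi_u)\ge\E\sum_u\varpi_u\mathbf1(\varpi_u\le1/2)=\Prob\Big(L(Y_{u^*})\le\sum_{v\ne u^*}L(Y_v)\Big).
\]
By (\ref{tight}), there is $C$ such that $\E_0\{L\mathbf1(L\le C)\}=\Prob_1(L\le C)\ge1/2$. Chebyshev's inequality for these truncated variables shows that $\sum_{v\ne u^*}L(Y_v)\to\infty$ in probability. Since $L(Y_{u^*})$ is bounded in probability, each group contributes at least $1-o(1)$. The minimax risk is therefore at least $(1-o(1))S_k$, and the zero selector shows that it is at most $S_k$.
\end{proof}

\subsection{The sharp constant when $\sigma=1$}
For $0<\varphi<\pi/2$, put $A(\varphi)=1-\varphi\cot\varphi-\frac13\sin^2\varphi$.

\begin{theorem}\label{explicit}
We have $K_{2,1}=5\sqrt{10}/6$. For $k\ge3$, the equation
\begin{equation}\label{root}
\varphi\tan\varphi-\sin^2\varphi=(2k+1)A(\varphi)
\end{equation}
has a root $\varphi_k\in(0,\pi/2)$, and for any such root
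\[
K_{k,1}=4\sqrt{k(2k+1)}\,\Big(1+\frac1{2k}\Big)^k\frac{A(\varphi_k)}{\sin^{2k}\varphi_k}.
\]
The supremum in {\rm(\ref{K})} is attained with all $p_j$ equal to a dilation of the density proportional to
\[
(1-x^2)_+\quad\text{if }k=2,\qquad\qquad\frac{(1-x^2)_+}{\cot^2\varphi_k+x^2}\quad\text{if }k\ge3.
\]
As $k\to\infty$, $K_{k,1}\sim\frac83\sqrt{2e}\,k$.
\end{theorem}

\begin{proof}
Write $e_j^2=\int x^2p_j$. The constraint $M(\pb)\le1$ becomes $\sum_je_j^2\le1$.

Let $k=2$. By (\ref{conv}), it is enough to consider bounded densities. Among densities with second moment $e_j^2$, the minimum of $\|p_j\|_2^2$ is $3/(5\sqrt5\,e_j)$, and it is attained by the parabolic density (Hodges and Lehmann (1956)). Lemma \ref{ext}(c) gives $\Lambda\le\frac{5\sqrt5}3\sqrt{e_1e_2}\le5\sqrt{10}/6$, with equality for two parabolic densities with $e_1^2=e_2^2=1/2$.

Let $k\ge3$. Put $z(x)=\cos^2\varphi+x^2\sin^2\varphi$ and $\omega=(1/z-1)_+$. Elementary integration over $[-1,1]$ gives, with $A=A(\varphi)$,
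\[
H:=\int\omega=\frac{2(\varphi\tan\varphi-\sin^2\varphi)}{\sin^2\varphi},\qquad
\int x^2\omega=\frac{2A}{\sin^2\varphi},\qquad
\int\{\log(1+\omega)-z\omega\}=4A.
\]
In particular, $A>0$. The ratio $(\varphi\tan\varphi-\sin^2\varphi)/A$ tends to $5$ as $\varphi\to0$ and to $\infty$ as $\varphi\to\pi/2$. So (\ref{root}) has a root, and we take $\varphi=\varphi_k$. The density $p_*=\omega/H$ then has second moment $1/(2k+1)$. Put
\[
\mu=\frac{2k}{2k+1}\sin^2\varphi,\qquad\text{so that}\quad H\mu=4kA.
\]

If a density $p$ has second moment $1/(2k+1)$, then $\int zp=1-\mu$. For each $x$, the value $\omega(x)$ maximizes $\log(1+y)-z(x)y$ over $y\ge0$. Hence
\[
G_p(h)-h(1-\mu)=\int\{\log(1+hp)-zhp\}\le4A,
\]
with equality for $p=p_*$ and $h=H$. By dilation, $J_{p_j}(\mu)\le4A\sqrt{2k+1}\,e_j$ for arbitrary $p_j$. Since $\sum_je_j\le\sqrt k$, the choice $m_1=\dots=m_k=\mu$ in (\ref{K}) gives
\begin{equation}\label{Kup}
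K_{k,1}\le4A\sqrt{k(2k+1)}\,\mu^{-k}.
\end{equation}

For the converse, we show that $\mu$ is a global minimizer of $J_{p_*}(m)/m^k$. Let $\Psi=\Psi_{p_*}$. The case of equality above gives $\Psi'(H)=\mu$ and $\Psi(H)=H\mu-4A=4(k-1)A$. Thus $H\Psi'(H)/\Psi(H)=k/(k-1)$. By the layer cake formula,
\[
\Psi(He^v)=\int_{\mathbb R}\frac{e^{2(v+y)}}{1+e^{v+y}}\,\operatorname{Leb}\{\omega>e^y\}\,dy,\qquad
\operatorname{Leb}\{\omega>e^y\}=2\Big(\frac{(1-e^y\cot^2\varphi)_+}{1+e^y}\Big)^{1/2}.
\]
The integrand is log-concave in $(v,y)$. Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)), so $v\mapsto\log\Psi(He^v)$ is concave. It lies below its tangent at $0$, which means that
\[
\Psi(h)\le4(k-1)A\,(h/H)^{k/(k-1)},\qquad h\ge0.
\]
Taking $h=H(m/\mu)^{k-1}$ in the definition of $J_{p_*}$ gives $J_{p_*}(m)\ge4A(m/\mu)^k$ for all $m$. By the arithmetic--geometric mean inequality, $\Lambda(p_*,\dots,p_*)\ge4kA\mu^{-k}$. As $M(p_*,\dots,p_*)=\sqrt{k/(2k+1)}$, equality holds in (\ref{Kup}).

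Finally, let $k\to\infty$. Equation (\ref{root}) forces $\varphi_k\to\pi/2$. Hence $A(\varphi_k)\to2/3$ and $\tan\varphi_k\asymp k$, so $\sin^{2k}\varphi_k\to1$. The asymptotic formula follows.
\end{proof}

\section{Discussion}
By Theorems \ref{upper} and \ref{lower}, the critical norm of a product interaction of order $k$ is
\[
r^*_{\eps,k}=\Big(\frac{K_{k,\sigma}\,\eps^2}{2\pi}\Big)^{\sigma/(2\sigma+1)},
\]
and adaptation to $\beta$ and $\sigma$ costs nothing, even in the constant. Compare this with the radius (\ref{old}) for general interactions. For $k=2$, the power of $\eps$ is the same and the factor $(\log d)^{\sigma/(4\sigma+2)}$ disappears. For $k\ge3$, the power of $\eps$ improves as well.

The case $k=2$ can be expressed through the quantity $a=(\sum_{\lb}\theta_{\lb}^4/2\eps^4)^{1/2}$ on which the boundary of Stepanova and Turcicova (2024) is based. For a product with $\|\theta\|^2=n\eps^2$ and step spectra $p_1,p_2$, Lemma \ref{ext}(c) gives $a=n/(\sqrt2\,\Lambda(\pb))$. So our boundary corresponds to $a=1/\sqrt2$, while theirs is at $a=(1+\sqrt{1-\beta})\{2\log\binom d2\}^{1/2}$.

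The proofs explain why $d$ and $\beta$ drop out. Just below $r^*_{\eps,k}$, the likelihood ratio of one component is bounded in probability. Just above it, the logarithm of the ratio is already of order $kN$, which exceeds the cost of searching through $\binom dk$ sets. For the same reason, exact recovery and almost full recovery (risk $o(S_k)$ at order $k$) have the same boundary. Some restriction on $d$ is needed in Theorem \ref{upper}, since for fixed $k$ even a component of known shape must have norm at least of order $\eps\sqrt{\log d}$.

The difference between the two models is largest at high orders. Without the product assumption, put independent coefficients $\pm r2^{-k/2}$ on the $2^k$ frequencies $\lb\in\{\pm1\}^k$. This prior lies in the Sobolev ball for every admissible $r$, and
\[
\E_1L=\cosh(r^2\eps^{-2}2^{-k})^{2^k}\le\exp(\eps^{-4}2^{-k-1}).
\]
By Step 5 of the proof of Theorem \ref{lower}, general interactions of order $k\ge4\log_2\eps^{-1}$ cannot be selected at any radius. In contrast, if $d$ grows at most polynomially in $1/\eps$, products of every order $o(\eps^{-4/(2\sigma+3)})$ can be selected at radii negligible compared with the largest admissible one.

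As a numerical illustration, take the values $\sigma=1$, $\eps=5\cdot10^{-5}$, $d=200$, $\beta=0.87$ and $k=4$ from the simulation study of Stepanova and Turcicova (2024). Their asymptotic formula gives a critical radius of about $7.2\cdot10^{-3}$, and ours gives about $1.9\cdot10^{-3}$.

\section{Concluding remarks}
We have found the sharp selection boundary for product interactions, for every $\sigma>0$ and for fixed or polynomially growing order, together with an adaptive selector that attains it.

Three questions are left open. For $\sigma\ne1$, the Sobolev constraint does not split into a sum over the factors, and we know $K_{k,\sigma}$ only through (\ref{K}) and Lemma \ref{ext}. We make no claim that the selector (\ref{selector}) can be computed efficiently, and the literature on spiked tensors suggests a computational gap for $k\ge3$. Finally, the factors might be shared between components, so that $g_{u,j}=g_j$. Theorem \ref{upper} applies to that submodel, but the prior in Theorem \ref{lower} uses independent factors and does not.

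\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barbier, J., Macris, N., Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. \emph{55th Allerton Conference on Communication, Control, and Computing}.
\item Butucea, C., Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11.
\item Cavalier, L., Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.} 10.
\item Chen, H.-B., Mourrat, J.-C., Xia, J. (2022). Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5. arXiv:2104.05360.
\item Chen, W.-K. (2019). Phase transition in the spiked random tensor with Rademacher prior. \emph{Ann. Statist.} 47.
\item Comminges, L., Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.
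\item El Alaoui, A., Krzakala, F., Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48.
\item Guo, D., Shamai, S., Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\item Hodges, J. L., Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27.
\item Ingster, Yu. I., Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199.
\item Jagannath, A., Lopatto, P., Miolane, L. (2020). Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30.
\item Montanari, A., Reichman, D., Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{Adv. Neural Inf. Process. Syst.} 28. arXiv:1411.6149.
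\item Montanari, A., Richard, E. (2014). A statistical model for tensor PCA. \emph{Adv. Neural Inf. Process. Syst.} 27.
\item Payar\'o, M., Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55. arXiv:0903.1945.
\item Perry, A., Wein, A. S., Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\item Rossetti, R., Reeves, G. (2025). Statistical limits for finite-rank tensor estimation. arXiv:2506.06749.
\item Stepanova, N., Turcicova, M. (2024). Adaptive exact recovery in sparse nonparametric models. arXiv preprint, November 2024.
\item Stepanova, N., Turcicova, M. (2025). Exact variable selection in sparse nonparametric models. \emph{Electron. J. Stat.} 19.
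\end{list}

\end{document}
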